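\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,theorem}

\newtheorem{result}{\ }[section]
\theoremstyle{changebreak}
\newtheorem{thm}[result]{Theorem}
\newtheorem{lem}[result]{Lemma}
\newtheorem{prop}[result]{Proposition}
\newenvironment{proof}
 {{\sl Proof.}\hspace*{1 ex}}%
 {{\nopagebreak\hspace*{\fill}$\Box$\par\vspace{12pt}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mbox{\sf Prob}}
\newcommand{\Ex}{\mbox{\sf E}}
\newcommand{\dist}{\mbox{\sf dist}}
\newcommand{\vol}{\mbox{\sf vol}}

\begin{document}

\begin{center}
{\LARGE A one-column proof for Euclidean membership problems}
\par\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Vu, Poirion and Liberti proved that a Gaussian random projection
almost surely keeps a point outside a set, once the target dimension
is a large enough multiple of the doubling dimension of the set. We
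give a short proof which uses no concentration inequality and no
small-ball estimate. A collision forces one column of the matrix into
a set of volume zero that is determined by the other columns. The
proof works in every dimension larger than the doubling dimension. A
quantitative form of the same step handles the threshold version of
the problem.
\end{abstract}

\section{Introduction}
A random projection replaces a problem in $\R^m$ by a problem in
$\R^k$, with $k$ much smaller than $m$. The best known guarantee is the
Johnson-Lindenstrauss lemma \cite{JL}, by which the distances within a
finite set nearly survive when $k$ is logarithmic in its size. In this
paper, a {\it Gaussian random projection} $T:\R^m\to\R^k$ is a
$k\times m$ matrix ($k\ge1$) with independent $\mathcal N(0,1)$
entries, and what has to survive is the answer to the following
question, studied in \cite{VPL}.
\begin{quote}
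{\sc Euclidean Set Membership Problem} (ESMP). Does the point
$p\in\R^m$ lie in the set $X\subseteq\R^m$?
\end{quote}
A positive answer survives under any map, so we suppose that
$p\notin X$ and ask whether $T(p)\notin T(X)$.

The size of $X$ is measured by its {\it doubling constant}
$\lambda_X$. Write $B(s,r)$ for the closed ball with center $s$ and
radius $r$, and $B_X(s,r)=B(s,r)\cap X$. Then $\lambda_X$ is the least
integer such that each $B_X(s,r)$, with $s\in X$ and $r>0$, is covered
by at most $\lambda_X$ closed balls of radius $r/2$ centered in $X$.
The {\it doubling dimension} is $\log_2\lambda_X$. We take $X$ to be
nonempty throughout.

\subsection{Previous results}
Our subject is the main theorem of Vu, Poirion and
Liberti.\footnote{Numbering and comparisons refer to the arXiv version
of \cite{VPL}. We have not consulted the proofs in the later journal
version.}
\begin{thm}[{\cite[Thm.~3.3]{VPL}}]\label{t:vpl}
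There is a universal constant $\mathcal C$ such that, whenever
$p\notin X\subseteq\R^m$ and $k\ge\mathcal C\log_2\lambda_X$, a
Gaussian random projection $T:\R^m\to\R^k$ satisfies
$\Prob(T(p)\notin T(X))=1$.
\end{thm}
Their proof follows Indyk and Naor \cite{IN}. It cuts $X$ into annuli
and places a net in each. The net points are controlled by a
Chi-squared estimate, the other points by a chaining lemma from
\cite{IN}, and the failure probabilities are then summed.

A shorter route is known from analog compression and embedding theory.
Building on Stotz, Riegler, Agustsson and B\"olcskei \cite{SRAB},
Alberti, B\"olcskei, De Lellis, Koliander and Riegler obtained the
following statement.
\begin{prop}[{\cite[Prop.~II.1]{ABDKR}}]\label{p:null}
If a nonempty set $U\subseteq\R^m$ has lower modified Minkowski
dimension less than $k$, then the kernel of Lebesgue-almost every
$k\times m$ matrix is disjoint from $U\smallsetminus\{0\}$.
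\end{prop}
With $U=X-p$, this gives Thm.~\ref{t:vpl} for all
$k>\log_2\lambda_X$. Bara\'nski, Gutman and \'Spiewak
\cite[proof of Thm.~3.1]{BGS} extend it to sets of zero
$k$-dimensional Hausdorff measure, and theirs is the simplest earlier
argument we know. It reduces to matrices with bounded rows, and covers
the part of the set away from $p$ by small balls. The bound on the
matrix turns a collision into a near-collision at the center of a
ball. The probability of each near-collision is bounded by a
small-ball inequality \cite[Lemma~2.1]{BGS}, which the authors
identify as the key ingredient, and a union bound over the centers
concludes.

\subsection{New results}
In Section~\ref{s:main} we prove Thm.~\ref{t:vpl} for all
$k>\log_2\lambda_X$ and arbitrary $X$. As just explained, this range
of $k$ is known, and the contribution is the proof. We solve the
equation $T(x)=T(p)$ exactly for one column of $T$, so near-collisions
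never arise. This removes the truncation of the matrix, the passage to
net points and the small-ball inequality. What remains is a
deterministic volume count, and the fact that a random vector with a
density misses a given null set.

The tools are classical. That a Lipschitz image of a low-dimensional
set is null is the easy case of Sard's theorem, used for general
position arguments since Whitney \cite{W}. Exposing one column last is
standard in the study of invertibility of random matrices \cite{RV}. A
related argument, in which the sections of an exceptional set are
Lipschitz images, appears for nonlinear inverse problems in
\cite{Inv}.

Section~\ref{s:thr} is not needed for Thm.~\ref{t:vpl}. It shows that
the same step also gives the threshold extension
\cite[Thm.~3.4]{VPL}, where $T(p)$ must stay at a prescribed distance
from $T(X)$. That statement needs a hypothesis which is used in its
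original proof but not listed, and we make it explicit.

\section{Sets with low doubling dimension}\label{s:main}
In this section we prove the main theorem. Applying the definition of
$\lambda_X$ repeatedly, we see that for $s\in X$, $r>0$ and every
integer $n\ge0$,
\begin{equation}\label{eq:cover}
B_X(s,r)\mbox{ is covered by at most $\lambda_X^n$ balls }
B(s',2^{-n}r)\mbox{ with }s'\in X.
\end{equation}

\begin{thm}\label{t:main}
Let $p\notin X\subseteq\R^m$, and let $T:\R^m\to\R^k$ be a Gaussian
random projection with $k>\log_2\lambda_X$. Then
\[ \Prob\big(T(p)\notin T(X)\big)=1. \]
\end{thm}
\begin{proof}
Translate so that $p=0$. Every point of $X$ then has a nonzero
coordinate, so $X$ is covered by the countably many compact sets
\[
Y=\overline{\{x\in X\;:\;\|x\|\le R,\ |x_i|\ge1/R\}}
\qquad(1\le i\le m,\quad R=1,2,\ldots).
\]
It suffices to show that $\Prob(0\in T(Y))=0$ for each of them. Let
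$t_1,\ldots,t_m\in\R^k$ be the columns of $T$. For $x\in Y$,
\[
T(x)=0\quad\Longleftrightarrow\quad
t_i=f(x),\qquad\mbox{where }
f(x)=-\sum_{j\ne i}\frac{x_j}{x_i}\,t_j.
\]
Fix all columns except $t_i$. The map $f$ is Lipschitz on $Y$, say
with constant $L$, because $x_j$ and $1/x_i$ are bounded Lipschitz
functions there. By \eqref{eq:cover}, there is $r>0$ such that, for
every $n$, the set $Y$ is covered by $\lambda_X^n$ closed balls of
radius $2^{-n}r$. Hence $f(Y)\subseteq\R^k$ is covered by
$\lambda_X^n$ cubes of side $2Lr\,2^{-n}$, and
\[
\vol f(Y)\le(2Lr)^k\left(\frac{\lambda_X}{2^k}\right)^{n}\to0
\qquad\mbox{as }n\to\infty.
\]
The column $t_i$ is independent of the others and has a density, so it
falls in the null set $f(Y)$ with probability zero.
\end{proof}
The last sentence uses Fubini's theorem, which applies because
$\{T:0\in T(Y)\}$ is closed for compact $Y$. Thus the bad matrices lie
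in a Borel null set, whatever $X$ is. In particular, $X$ may be
unbounded, and $p$ may belong to its closure.

Since $k\ge1$, Thm.~\ref{t:vpl} follows with any $\mathcal C>1$. The
value $\mathcal C=1$ is not admissible: a line $X$ missing $p$ has
$\lambda_X=2$, and for $k=1$ we have $T(X)=\R$ almost surely.

\section{Sets at positive distance from the point}\label{s:thr}
In this section we assume that $d=\dist(p,X)>0$, and we put
$D=\log_2\lambda_X$. For a real random variable $Z$, let
$|Z|_k=(\Ex|Z|^k)^{1/k}$. A standard Gaussian vector $g\in\R^k$
satisfies, for all $t>0$,
\begin{equation}\label{eq:gauss}
\Prob(\|g\|\le t)\le\big(2t/\sqrt k\big)^k
\qquad\mbox{and}\qquad
\big(\Ex\|g\|^k\big)^{1/k}\le\sqrt{2k}.
\end{equation}
Indeed, by Markov's inequality the probability is at most
\[
e^{k/2}\,\Ex\,e^{-k\|g\|^2/(2t^2)}
=e^{k/2}(1+k/t^2)^{-k/2}\le(et^2/k)^{k/2}.
\]
For the second bound, use Cauchy-Schwarz and
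$\Ex\|g\|^{2k}=k(k+2)\cdots(3k-2)\le(2k)^k$, which holds by the
arithmetic-geometric mean inequality.

In Thm.~\ref{t:main} the value of $L$ did not matter. We now need a
substitute for it which does not depend on $m$. The next lemma plays
the role of the chaining lemma of \cite{IN}. Its proof is Kolmogorov's
chaining argument with moments, written as a single recursion.
\begin{lem}\label{l:osc}
Let $T:\R^m\to\R^k$ be a Gaussian random projection with $k\ge2D$, and
let $P$ be a fixed orthogonal projection of $\R^m$. For $s\in X$ and
$r>0$, put
\[ Z(s,r)=\sup_{x\in B_X(s,r)}\|TP(x-s)\|. \]
Then $|Z(s,r)|_k\le11\,r\sqrt k$.
\end{lem}
\begin{proof}
Let $W=\sup_{s,r}|Z(s,r)|_k/r$, which is finite because
$Z(s,r)\le r\|T\|$. Cover $B_X(s,r)$ by at most $\lambda_X$ balls
$B(s_j,r/2)$ with $s_j\in X$, each of which meets it. Then
$\|s_j-s\|\le3r/2$, and
\[ Z(s,r)\le\max_j\big(\|TP(s_j-s)\|+Z(s_j,r/2)\big). \]
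Bound the $k$-th power of the maximum by the sum of the $k$-th powers.
Since $TP(v)$ is distributed as $\|Pv\|g$ and
$\lambda_X^{1/k}\le\sqrt2$, Minkowski's inequality and
\eqref{eq:gauss} give
\[
W\le\lambda_X^{1/k}\left(\frac32\sqrt{2k}+\frac W2\right)
\le3\sqrt k+\frac W{\sqrt2}.
\]
Therefore $W\le11\sqrt k$.
\end{proof}

\begin{thm}\label{t:thr}
There is a universal constant $C$ with the following property. Let
$d=\dist(p,X)>0$, and let $T:\R^m\to\R^k$ be a Gaussian random
projection with $k\ge2D$. Then, for all $\tau>0$,
\begin{equation}\label{eq:thr}
\Prob\big(\dist(T(p),T(X))\le\tau\big)
\le\left(\frac{C\tau}{d\sqrt k}\right)^{k-D}.
\end{equation}
In particular, for $0<\tau<d$ and $0<\delta<1$, we have
$\Prob(\dist(T(p),T(X))>\tau)>1-\delta$ whenever
\begin{equation}\label{eq:k}
k\ge C^2\log_2(2\lambda_X)+\frac{\log(1/\delta)}{\log(d/\tau)}.
\end{equation}
\end{thm}
\begin{proof}
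Take $C=16\cdot48^2$, translate so that $p=0$, and let
$\varepsilon=\tau/\sqrt k$. The right-hand side of \eqref{eq:thr} is
continuous in $\tau$, so it suffices to prove this bound for the event
that $\|T(x)\|<\tau$ for some $x\in X$. We may assume
$\varepsilon\le d/4$, as the bound is trivial otherwise. Split $X$
into the shells $X_R=\{x\in X:R\le\|x\|<2R\}$, for $R=d,2d,4d,\ldots$

Consider a ball $B(s,\varepsilon)$, with $s\in X$, which meets $X_R$.
Let $u=s/\|s\|$, and let $P$ be the orthogonal projection onto
$u^\perp$. The vector $g=T(u)$ is standard Gaussian and independent of
$TP$; it takes the place of the column $t_i$. For
$x\in B_X(s,\varepsilon)$,
\[
T(x)=\langle x,u\rangle\,g+TP(x-s),\qquad
\langle x,u\rangle\ge R-2\varepsilon\ge R/2.
\]
If $\|T(x)\|<\tau$ for some such $x$, then
$\|g\|\le2(\tau+Z(s,\varepsilon))/R$. We condition on $TP$, and apply
\eqref{eq:gauss} and then Lemma~\ref{l:osc}. The probability of this
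event is at most
\[
\Ex\left[\left(\frac{4(\tau+Z(s,\varepsilon))}{R\sqrt k}\right)^k\right]
\le\left(\frac{4(\tau+11\varepsilon\sqrt k)}{R\sqrt k}\right)^k
=\left(\frac{48\varepsilon}{R}\right)^k.
\]

A nonempty shell $X_R$ lies within distance $4R$ of any of its points.
By \eqref{eq:cover} with $n=\lceil\log_2(4R/\varepsilon)\rceil$, it is
covered by at most $(8R/\varepsilon)^D$ balls of the kind just
considered. Put $q=k-D$. Then $D\le q$ and $k\le2q$, and also $q\ge1$
because either $D=0$ or $D\ge1$. The total probability is therefore at
most
\[
\sum_{R=d,2d,4d,\ldots}8^D\,48^k\left(\frac\varepsilon R\right)^{q}
\le2\cdot8^D\,48^k\left(\frac\varepsilon d\right)^{q}
\le\left(\frac{C\varepsilon}d\right)^{q},
\]
which proves \eqref{eq:thr}. Finally, \eqref{eq:k} implies $k\ge2D$,
$k>C^2$ and $q\ge\log(1/\delta)/\log(d/\tau)$. The bound
\eqref{eq:thr} is then less than $(\tau/d)^q\le\delta$.
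\end{proof}

The statement of \cite[Thm.~3.4]{VPL} asks only for $k$ of order
$\log(\lambda_X/\delta)/\log(d/\tau)$, while its proof also assumes
$k>\mathcal C\log\lambda_X$. For $\lambda_X\ge2$ these two conditions,
with suitable constants, imply \eqref{eq:k}. (If $\lambda_X=1$, then
$X$ is a point, and the failure probability is
$\Prob(\|g\|\le\tau/d)<(\tau/d)^k$.) The second condition cannot be
dropped. If $X$ is an affine subspace of dimension $n$ missing $p$,
then $T(X)=\R^k$ almost surely for every $k\le n$, although
$\log(\lambda_X/\delta)/\log(d/\tau)\to0$ as $\tau\to0$.

\end{document}
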